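# A SHORT PROOF OF NO FREE LUNCH FOR SAMPLING A MODE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent no-free-lunch theorem says that an algorithm making $N$ probability queries to a distribution on length-$T$ sequences can be made to miss a mode of mass above $\beta=2^{-k}$ with probability at least $1-N\beta-2^{-T}$. Its proof applies Yao's minimax principle to distributions that hide the mode behind a $k$-bit prefix. We give a five-sentence proof from the definitions: answer every query with zero, then put all of the mass on a sequence that the algorithm is unlikely to mention. This is the classical needle-in-a-haystack argument, and it yields the exact worst-case failure probability. A small modification covers algorithms that also draw samples, and shows that best-of-$N$ is asymptotically optimal among them for every value of $N\beta$.

## 1 INTRODUCTION

Favoring the sequences that a language model considers likely can improve its reasoning without any training (Karan & Du, 2026). In *The Surprising Effectiveness of Reasoning with Unsurprising Sampling*, Anonymous (2026) reports that keeping the least surprising of $N$ independent samples does about as well as Markov chain Monte Carlo. That paper, which we call the source paper, supports this finding with a worst-case lower bound for finding a mode (its Theorem 4.1).

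The original proof starts from the uniform distribution and collapses all sequences with a hidden $k$-bit prefix onto one of them. It passes to deterministic algorithms by Yao's principle, counts the prefixes that they query, and separately accounts for a lucky final guess. This leads to our question:

*How much of this construction does the theorem need?*

Our contributions are as follows.

- We prove the full theorem using point masses and one average (Theorem 4.1). The proof has no prefixes, no minimax principle, and no separate case for the output. It gives the optimal bound, and $\beta$ need not be a power of two.
- We show that the argument does not depend on denying the algorithm samples. The source paper's definition and proof treat only probability queries, whereas best-of-$N$ also samples. Mixing the point mass with uniform noise gives the original bound when both are allowed (Theorem 4.2).

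## 2 RELATED WORK

The closest work is the source paper, which contains the only earlier proof of the theorem that we know. Like ours, that proof follows an algorithm along a run of uninformative answers.

Our technique is not new. The hardness of locating one marked point is folklore, and appears in black-box optimization as the needle problem (Droste et al., 2006). Running an algorithm on an empty oracle and then marking a point it neglects is also the pattern of the quantum search lower bound of Bennett et al. (1997). What we add is the observation that the mode-sampling theorem needs nothing more, together with the explicit bounds for samples.

Canonne & Rubinfeld (2014) prove lower bounds for distribution testing with both samples and probability queries. Their hard instance for uniformity testing gathers the mass of a hidden interval onto one point, much as the source paper's does. They also argue, as we do in Section 4.2, that samples reveal little while queries must search for a needle. For language models, Huang et al. (2024) introduce a sample-and-evaluate framework and prove coverage-based lower bounds for learning a sharpened model. Rege (2026) studies how query lower bounds change when the algorithm may choose prefixes. We do not use any of these results in our proofs.

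## 3 BACKGROUND AND PRELIMINARIES

Let $\mathcal X$ be a finite set of at least two tokens, let $T\ge1$, and write $M=|\mathcal X|^T\ge 2^T$. Fix $\beta\in(0,1)$. A *mode* of a distribution $p$ on $\mathcal X^T$ is a sequence $x$ with $p(x)>\beta$. Let $\mathcal P(\beta)$ be the set of distributions on $\mathcal X^T$ that have a mode. Sequences of other lengths always have probability zero, so we ignore them.

The source paper's proof takes $\mathcal X=\{0,1\}$ and $\beta=2^{-k}$, and its use of $k$-bit prefixes presupposes $k\le T$. In our notation this is the condition $\beta\ge1/M$. The case $k=0$ is trivial, since no sequence has probability above $1$.

The source paper defines modes by a strict inequality, as we do, although its hard distribution has largest probability exactly $\beta$. Our two theorems and their proofs hold whether the inequality is strict or weak.

## 4 NO FREE LUNCH FOR SAMPLING A MODE

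We first specify the algorithms and record what they can achieve.

**Definition 4.1.** An *$N$-query mode sampling algorithm* is a randomized algorithm that adaptively asks for at most $N$ values $p(x)$ of an unknown $p\in\mathcal P(\beta)$ and then outputs a sequence. It *succeeds* if the output is a mode, and *fails* otherwise. An algorithm *with draws* may instead spend any of its queries on a fresh sample $x\sim p$, which it receives together with $p(x)$.

The version without draws is the source paper's Definition 4.1. As usual, an algorithm is a rule that maps its random seed and the answers so far to its next action. On histories that no input produces we let it stop with an arbitrary output, so it can be run against any answers.

**Proposition 4.1 (Upper Bounds).** *Let $p\in\mathcal P(\beta)$.*

*(a) If $N<M$, blind search with $N$ queries and no draws fails with probability at most $1-(N+1)/M$.*

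*(b) Returning the most probable of $N\ge 1$ draws fails with probability at most $(1-\beta)^N$.*

*Proof.* For (a), choose $N+1$ distinct sequences uniformly at random and query the first $N$. Output a mode if one is found, and otherwise output the last sequence. This succeeds whenever a given mode is among those chosen. For (b), failure requires every draw to miss a given mode. □

Part (b) is the source paper's Proposition 4.1, since at a fixed length the most probable sample has the minimum surprisal rate. The proposition serves only for comparison with the lower bounds.

### 4.1 THE SHORT PROOF

**Theorem 4.1 (No Free Lunch for Sampling a Mode).** *Let $1/M\le\beta<1$. For every $N$-query mode sampling algorithm $\mathcal A$, there is a $p\in\mathcal P(\beta)$ on which $\mathcal A$ fails with probability at least*

$$1-\frac{N+1}{M}\;\ge\;1-N\beta-2^{-T}.$$

*Proof.* Run $\mathcal A$, answering every query with $0$, and let $S$ be the random set of sequences that it queries or outputs. Since $\sum_{z\in\mathcal X^T}\Pr[z\in S]=\mathbb E|S|\le N+1$, some $z$ satisfies

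$$\Pr[z\in S]\le\frac{N+1}{M}. \tag{1}$$

Let $p\in\mathcal P(\beta)$ be the point mass at $z$. Whenever $z\notin S$, all of our answers were correct for $p$, so with the same seed $\mathcal A$ makes the same run on $p$ and outputs a sequence of probability $0$. Hence $\mathcal A$ succeeds on $p$ with probability at most $N/M+1/M\le N\beta+2^{-T}$. □

Taking $\mathcal X=\{0,1\}$ and $\beta=2^{-k}$ gives the source paper's theorem. By Proposition 4.1(a), the value $1-(N+1)/M$ is optimal for every $N<M$.

The hypothesis $\beta\ge1/M$ loses nothing. For binary tokens and $k>T$, blind search with $N=1$ succeeds with probability at least $2\cdot2^{-T}>\beta+2^{-T}$, so the bound would be false. If the token set may be chosen freely, Theorem 4.1 covers $k>T$ as well, by taking $|\mathcal X|^T\ge2^k$.

### 4.2 ALLOWING SAMPLES

The proof of the source paper's theorem is now complete. However, a single draw reveals a point mass, so a comparison with best-of-$N$ calls for a stronger statement. To obtain it, we dilute the point mass and repeat the argument.

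**Theorem 4.2 (No Free Lunch with Draws).** *Let $1/M<\beta\le1/2$. For every $N$-query mode sampling algorithm $\mathcal A$ with draws, there is a $p\in\mathcal P(\beta)$ on which $\mathcal A$ fails with probability at least*

$$\max\left\{(1-\beta)^N\Big(1-\frac{N+1}{M}\Big),\;\;1-N\beta-\frac1M\right\}.$$

*Proof.* Assume $N<M$, since otherwise both terms are negative. Set $b=(\beta M-1)/(M-2)$. The hypotheses give $M>2$ and $0<b\le\beta$.

Let $u_1,\dots,u_N$ be independent uniform sequences. Run $\mathcal A$, reporting every probability as $(1-b)/M$ and returning $u_i$ if the $i$th query is a draw. Let $S$ be the set of sequences queried, drawn or output. Again $|S|\le N+1$, so some $z$ satisfies (1).

Let $p$ be the mixture that gives weight $b$ to the point mass at $z$ and weight $1-b$ to the uniform distribution. Then

$$p(z)=b+\frac{1-b}{M}=\beta+\frac bM>\beta,\qquad p(x)=\frac{1-b}{M}<\beta\quad(x\ne z),$$

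so $z$ is the only mode.

To run $\mathcal A$ on $p$, reuse the seed and toss $N$ new independent coins, each showing heads with probability $b$. A draw at step $i$ returns $z$ if coin $i$ shows heads, and $u_i$ otherwise. If all coins show tails and $z\notin S$, the two runs coincide and $\mathcal A$ fails. These two events are independent, so

$$\Pr[\mathcal A\text{ fails on }p]\ge(1-b)^N\Big(1-\frac{N+1}{M}\Big). \tag{2}$$

The first bound follows from $b\le\beta$. For the second, $(1-b)^N\ge1-Nb$ and $N(N+1)\ge 2N$ show that the right side of (2) is at least

$$1-\frac{N+1}{M}-Nb\Big(1-\frac2M\Big)=1-N\beta-\frac1M. \qquad\square$$

For binary tokens, this extends the source paper's bound to algorithms with draws for all $1\le k<T$.

With draws, the endpoint $\beta=1/M$ has to be excluded when $M>2$. Draw once, keep the result if it is a mode, and otherwise guess uniformly among the other sequences. If the modes have total mass $h>1/M$, this succeeds with probability at least $h+(1-h)/(M-1)>2/M=\beta+1/M$.

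Finally, let $F$ be the smallest worst-case failure probability of an algorithm with draws and $N\ge1$ queries. For $1/M<\beta\le1/2$, Proposition 4.1(b) and Theorem 4.2 give

$$\Big(1-\frac{N+1}{M}\Big)(1-\beta)^N\;\le\;F\;\le\;(1-\beta)^N. \tag{3}$$

The source paper's upper and lower bounds agree to first order in $N\beta$. Those in (3) agree up to a relative error of at most $(N+1)2^{-T}$, whatever the value of $N\beta$.

## 5 DISCUSSION

The no-free-lunch theorem is a case of searching for one marked point. With probability queries alone, the promise of a heavy mode gives no worst-case advantage, which is why $\beta$ plays no part in constructing the hard instance of Theorem 4.1. The mass of the mode matters once the algorithm can sample, and best-of-$N$ is then optimal up to the factor in (3).

Like the original theorem, our results concern probabilities of complete sequences. They do not cover access to next-token distributions. With that access, greedy decoding finds the mode of our hard instances, and a construction that hides the mode behind a prefix, such as the source paper's, becomes the natural choice.

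## AI USE STATEMENT

The text and proofs of this paper were produced by an AI system.
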